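\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\dmax}{d_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}
\title{Randomized Graph Cluster Randomization\\ Below the Spectral Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The global average treatment effect (GATE) compares treating everyone with treating no one, and network interference makes it hard to estimate. For randomized graph cluster randomization (RGCR), Ugander and Yin proved the variance bound $O(\lambda^*\dmax\kappa^3/n)$, where $\lambda^*$ is the spectral radius of the two-hop graph and $\kappa$ is a growth coefficient. The conflict graph design later reached $O(\lambda^*/n)$.

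We give a polynomial-time RGCR design and an unbiased estimator whose variance bound is never of larger order than $\lambda^*/n$, and which saves a logarithmic factor at each node where two-hop neighborhoods overlap little. On every graph, with bounded responses, node $i$ contributes $O(|B_2(i)|/\log(e+1/\omega_i))$ to $n^2$ times the variance. Here $B_2(i)$ is its two-hop neighborhood and $\omega_i$ is an explicit local overlap coefficient. No growth condition, regularity, or random graph model is assumed. As one consequence, every graph of maximum degree $d$ with no $6$-cycle admits variance $O(d^2/(n\log d))$. A lower bound over all designs and estimators shows that the dependence on the overlap coefficients is best possible.
\end{abstract}

\section{Introduction}

An experimenter deciding whether to launch an intervention on a network wants to know the difference between giving it to all units and giving it to none. Write $Y_i(\mathbf z)$ for the response of unit $i$ to the assignment $\mathbf z\in\{0,1\}^n$. This difference is the global average treatment effect (GATE),
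\[
\tau=\frac1n\sum_{i=1}^n\bigl(Y_i(\one)-Y_i(\zero)\bigr).
\]
When responses depend on the treatments of neighbors, $Y_i(\one)$ is revealed only if $i$ and all its neighbors are treated, and likewise for $Y_i(\zero)$. Independent assignment makes these events very rare, and the Horvitz--Thompson (HT) estimator \cite{AS} then has enormous variance.

Graph cluster randomization \cite{UKBK} addresses this by assigning whole clusters together. Ugander and Yin \cite{UY} made the clustering itself random, which gives randomized graph cluster randomization (RGCR). Their main theorem concerns a graph with maximum degree $\dmax$ and restricted growth coefficient $\kappa$, responses in $[0,\bar Y]$, and treatment probability $p$. It states that the HT estimator under $1$-hop-max clustering satisfies
\begin{equation}\label{eq:UY}
\Var[\hat\tau]\le \frac{2\bar Y^2(\dmax+1)^2\kappa^4}{n\,p(1-p)} .
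\end{equation}
With spectral weights, they replace one factor $(\dmax+1)\kappa$ by the spectral radius $\lambda^*$ of the two-hop graph.

\xhdr{Conflict graphs and minimax rates}
The conflict graph design of Kandiros, Pipis, Daskalakis and Harshaw \cite{KPDH}, paired with a modified HT estimator, has variance $O(\lambda^*/n)$ when the responses have bounded second moments. Kandiros, Harshaw and S\"avje \cite{KHS} prove minimax lower bounds. They also refine the upper bound by deleting a few heavily conflicted outcomes at the price of some bias. Karwa and Airoldi \cite{KA} show that for fixed $\kappa$ the minimax rate is $(\bar d+1)/n$, where $\bar d$ is the average degree. For general graphs they give an ordered-proposal design which, like ours, selects nodes with disjoint neighborhoods.

The spectral bound reflects a natural obstacle. Suppose that every two-hop neighborhood has $b$ nodes and that nodes are proposed independently as cluster centers. If the proposal rate is much larger than $1/b$, almost all proposals collide. Such a design therefore keeps about $n/b$ centers, and the upper bounds of \cite{KPDH,KHS} are both of order $b/n$.

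\xhdr{Bounds on the variance for the GATE}
Our main result, Theorem~\ref{thm:main}, gets past this obstacle. For every graph it provides an RGCR design and an unbiased estimator with
\begin{equation}\label{eq:intro}
\Var[\hat\tau]\le \frac{C}{n^2}\sum_{i=1}^n\frac{|B_2(i)|}{\log(e+1/\omega_i)}
\left(\frac{Y_i(\one)^2}{p}+\frac{Y_i(\zero)^2}{1-p}\right),
\end{equation}
under both independent and complete randomization of clusters. Here $C$ is an absolute constant and $\omega_i$ measures how much the two-hop neighborhoods near $i$ overlap. The theorem also holds with $\lambda^*$ in place of $|B_2(i)|$, with $\omega_i$ normalized accordingly.

Discarding the logarithms already improves \eqref{eq:UY} by a factor of order $\dmax\kappa^3$ and recovers the rate of \cite{KPDH}. We claim no novelty for that rate. The new content is the logarithmic saving, which is obtained node by node on an arbitrary fixed graph. It is unbounded on large deterministic classes of graphs (Corollary~\ref{cor:sparse}), and no design and estimator can guarantee a larger saving in terms of $\omega_i$ (Theorem~\ref{thm:lower}).

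\xhdr{Independent sets in locally sparse graphs}
Cluster centers form an independent set in the two-hop graph. Logarithmic gains for independent sets go back to the work of Ajtai, Koml\'os and Szemer\'edi \cite{AKS} and Shearer \cite{Sh} on triangle-free graphs, and Martinsson and Steiner \cite{MS} proved a node-level version. Our selection rule is a capped variant of Martinsson's sequential reweighting process \cite{Ma}; capped weights of this kind go back to Johansson \cite{Jo}.

Those results control sizes and inclusion probabilities, whereas a variance bound needs control of a whole covariance matrix. Our main technical step is a multiplicative correction to the estimator's weights. It damps the correlations that selection creates and preserves unbiasedness exactly. In purpose it resembles calibration in survey sampling \cite{DS}, and its analysis uses a telescoping identity familiar from recursive least squares (see, e.g., \cite{LW}).

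\xhdr{Paper roadmap}
Section~\ref{sec:prelim} defines the overlap coefficients, and Section~\ref{sec:scheme} describes the design and estimator. Section~\ref{sec:theory} gives the variance bounds, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and overlap}

Let $G$ be an undirected graph on $V=\{1,\dots,n\}$. Let $B_r(i)$ be the set of nodes within distance $r$ of $i$, and put $b_i=|B_2(i)|$. The restricted growth coefficient is the least $\kappa$ with $|B_{r+1}(i)|\le\kappa|B_r(i)|$ for all $i$ and all $r\ge1$. The \emph{two-hop matrix} $A$ has $A_{ik}=1$ if $k\in B_2(i)$ and $A_{ik}=0$ otherwise; in particular $A_{ii}=1$. Its largest eigenvalue $\lambda^*$ satisfies
\[
\frac1n\sum_i b_i\le\lambda^*\le\max_i b_i\le(\dmax+1)\kappa .
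\]
We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_i$ for the standard basis vectors.

Call $a_1,\dots,a_n$ \emph{capacities} if
\begin{equation}\label{eq:cap}
x^\top Ax\le\sum_i a_ix_i^2\qquad\text{for all }x\in\mathbb R^n .
\end{equation}
This forces $a_i\ge1$. One valid choice is $a_i=b_i$, because $\operatorname{diag}(b)-A$ is a graph Laplacian. Another is any constant $a_i=\ell\ge\lambda^*$. Given capacities, define
\begin{equation}\label{eq:overlap}
r_i=\sum_{j\in V}\frac1{a_j}\Biggl(\sum_{k\in B_2(i)\cap B_2(j)}\frac1{a_k}\Biggr)^{2},
\qquad
\omega_i=\max_{k\in B_2(i)}\sqrt{r_ir_k}.
\end{equation}
We call $\omega_i$ the \emph{overlap coefficient} of node $i$. Taking $j=k=i$ shows that $a_i^{-3}\le r_i\le\omega_i$.

For an interpretation, take $a_i=b_i$ and consider the walk that moves from each node to a uniform element of its two-hop neighborhood. Then $r_i$ is $b_i$ times the probability of returning to $i$ at step four. If all the $b_i$ are equal, $r_i$ is simply the probability that the walk from $i$ lies in $B_2(i)$ at step three, and $r_i\le\omega_i\le\sqrt{r_i}$. It equals $1$ on a disjoint union of cliques and is small on tree-like regular graphs of large degree.

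\subsection{GATE estimation under full-neighborhood exposure}

The responses are fixed, and $Y_i(\mathbf z)$ depends only on the restriction of $\mathbf z$ to $B_1(i)$. For $p\in(0,1)$ put
\[
\tau_i=Y_i(\one)-Y_i(\zero),\qquad
\sigma_i^2=\frac{Y_i(\one)^2}{p}+\frac{Y_i(\zero)^2}{1-p},\qquad
\bar\sigma^2=\frac1n\sum_i\sigma_i^2 .
\]
Responses in $[0,\bar Y]$ have $\sigma_i^2\le\bar Y^2/(p(1-p))$.

\subsection{Randomized graph cluster randomization}

An RGCR design draws a random partition of $V$ and then uses fresh randomness to treat each cluster with probability $p$. Under \emph{independent randomization} the clusters receive independent coins. Under \emph{complete randomization} they are grouped into strata, such as pairs when $p=1/2$. In a stratum of $g\ge2$ clusters a uniform subset of $pg$ clusters is treated, independently across strata, and any leftover clusters receive independent coins.

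A stratum has covariance matrix of norm $p(1-p)g/(g-1)$. Hence, under either rule and given the partition,
\begin{equation}\label{eq:clustercov}
\text{the covariance matrix of the cluster treatments has norm at most }2p(1-p).
\end{equation}

\section{RGCR with reweighted 3-nets}\label{sec:scheme}

Fix capacities. Give each node a \emph{level} $m_i$, a \emph{rate} $q_i$, a \emph{cap} $\Lambda_i$, and a maximal selection probability $\bar\pi_i$:
\[
m_i=\max\Bigl\{0,\Bigl\lfloor\tfrac1{64}\log\tfrac1{\omega_i}\Bigr\rfloor\Bigr\},\qquad
q_i=\frac{m_i+1}{4a_i},\qquad \Lambda_i=e^{m_i},\qquad \bar\pi_i=q_i\Lambda_i .
\]
If $m_i\ge1$ then $a_i^{-3}\le\omega_i\le e^{-64m_i}$. So $a_i\ge e^{2m_i}$ at every level. Also $e+1/\omega_i\le e^{65(m_i+1)}$. Therefore
\begin{equation}\label{eq:rates}
\bar\pi_i\le\frac14,\qquad \frac1{q_i}\le\frac{260\,a_i}{\log(e+1/\omega_i)} .
\end{equation}

The nodes are processed in an order that is a weighted analogue of the importance ordering of \cite{KPDH}.

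\begin{lemma}\label{lem:order}
The nodes can be numbered so that, with $X_{ik}=A_{ik}$ for $k<i$ and $X_{ik}=0$ otherwise, every node $i$ satisfies
\begin{equation}\label{eq:order}
\sum_kX_{ik}q_k\le\frac{m_i+1}{4},\qquad\text{and hence}\qquad \sum_k\frac{X_{ik}}{a_k}\le m_i+1 .
\end{equation}
\end{lemma}
\begin{proof}
For nonempty $S\subseteq V$, apply \eqref{eq:cap} to the restriction of $q$ to $S$. This gives
\[
\sum_{i\in S}q_i\sum_{k\in S}A_{ik}q_k\le\sum_{i\in S}q_i\,\frac{m_i+1}{4}.
\]
So some $i\in S$ has $\sum_{k\in S}A_{ik}q_k\le(m_i+1)/4$. Starting from $S=V$, place such a node last, remove it, and repeat. The second inequality follows from $q_k\ge1/(4a_k)$.
\end{proof}

We use this numbering from now on.

\xhdr{Design}
The \emph{reweighted 3-net} design has three steps.
\begin{enumerate}
\item Set $u_i=1$ for all $i$. For $k=1,\dots,n$, let $\pi_k=q_k\min\{u_k,\Lambda_k\}$, draw $\xi_k\sim\mathrm{Bernoulli}(\pi_k)$, and update
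\[
u_i\leftarrow u_i\,\frac{1-\xi_k}{1-\pi_k}\qquad\text{for all }i\in B_2(k)\text{ with }i>k .
\]
The nodes with $\xi_k=1$ are the \emph{seeds}.
\item Extend the seeds greedily to a maximal set of centers at pairwise distance at least $3$. Attach each node to a nearest center.
\item Assign the resulting clusters by independent or complete randomization. Call the assignment $\mathbf Z$.
\end{enumerate}
Selecting a seed sets $u_i=0$ for all later nodes within two hops, so the seeds are indeed at pairwise distance at least $3$. The cluster of a seed $i$ thus contains $B_1(i)$, and we observe $Y_i(\one)$ or $Y_i(\zero)$ according to $Z_i$.

\xhdr{Analysis}
Section~\ref{sec:correction} constructs a deterministic, strictly lower triangular \emph{correction matrix} $\Gamma$. With $u_i$ denoting its final value, put
\[
\zeta_k=\frac{\xi_k-\pi_k}{1-\pi_k},\qquad
v_i=\prod_{k<i}(1-\Gamma_{ik}\zeta_k),\qquad
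W_i=\begin{cases}u_iv_i/\pi_i&\text{if $i$ is a seed},\\0&\text{otherwise.}\end{cases}
\]
The estimator is
\begin{equation}\label{eq:est}
\hat\tau=\frac1n\sum_{i=1}^nW_i\left(\frac{Z_i}{p}-\frac{1-Z_i}{1-p}\right)Y_i(\mathbf Z).
\end{equation}
Like the estimator of \cite{KPDH}, it uses the internal randomness of the design, and it differs from the HT estimator built from exposure probabilities. Its weights may be negative. The design and the weights take polynomially many arithmetic operations, and no exposure probabilities need to be estimated.

\section{Theoretical properties of reweighted 3-nets}\label{sec:theory}

Table~\ref{tab:summary} compares the bounds of this section with earlier ones. We construct the correction, bound the covariance of the weights, and then deduce the variance bound.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
design & bound on $n\Var[\hat\tau]$ & $d$-regular, girth $\ge7$\\
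\midrule
$1$-hop-max \cite{UY} & $\dmax^2\kappa^4$ & $d^6$\\
spectral-weighted $1$-hop-max \cite{UY} & $\lambda^*\dmax\kappa^3$ & $d^6$\\
conflict graph design \cite{KPDH} & $\lambda^*$ & $d^2$\\
\midrule
reweighted 3-net, $a_i=\lambda^*$ & $\frac1n\sum_i\lambda^*/\log(e+1/\omega_i)$ & $d^2/\log d$\\[2pt]
reweighted 3-net, $a_i=b_i$ & $\frac1n\sum_ib_i/\log(e+1/\omega_i)$ & $d^2/\log d$\\
\bottomrule
\end{tabular}
\caption{Variance bounds up to constants, for bounded responses and fixed $p$. In each of the last two rows, $\omega_i$ is computed from the stated capacities.}
\label{tab:summary}
\end{table}

\subsection{The correction matrix}\label{sec:correction}

The draw at node $k$ moves the weights of all later nodes in $B_2(k)$ in the same direction. These joint movements are described by the matrix $X$. Its entries equal to $1$ cannot be changed, since they keep the seeds apart. Its zero entries below the diagonal are free, and we fill them in so as to reduce the operator norm.

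Partition $V\times V$ into the \emph{rectangles of level $m$},
\[
R_m^+=\{(i,k):m_i=m,\ m_k\le m\}\ \ (m\ge0),\qquad
R_m^-=\{(i,k):m_i<m,\ m_k=m\}\ \ (m\ge1),
\]
and put $\eps_m=e^{-8m}$. For a rectangle $R$ of level $m$, let $T_{ik}=X_{ik}/\sqrt{a_ia_k}$ on $R$ and $T_{ik}=0$ elsewhere. Let $x_i^\top$ be row $i$ of $T$, and let $S_i=\sum_{j\le i}x_jx_j^\top$.

If $m=0$, let $M=0$. If $m\ge1$, let $M$ be the matrix whose row $i$ is $(g(S_i)x_i)^\top$, where
\[
g(y)=\frac{y^2}{(y+\gamma)(y+2\gamma)},\qquad\gamma=\eps_m^2 .
\]
Define $\Gamma$ on $R$ by
\[
\Gamma_{ik}=-(1-X_{ik})\sqrt{a_ia_k}\,M_{ik}.
\]

\begin{lemma}\label{lem:correction}
The matrix $\Gamma$ is strictly lower triangular and vanishes wherever $X_{ik}=1$. Let $\Pi=\operatorname{diag}(\bar\pi)$ and $c_{jk}=\sum_iX_{ji}\bar\pi_iX_{ik}$. There is an absolute constant $C_1$ such that, for every $j$,
\[
\text{\rm(a)}\ \sum_k\bar\pi_kc_{jk}^2\le C_1,\qquad
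\text{\rm(b)}\ \sum_k\bar\pi_k\Gamma_{jk}^2\le C_1,\qquad
\text{\rm(c)}\ \bigl\|\Pi^{1/2}(X+\Gamma)\Pi^{1/2}\bigr\|^2\le C_1 .
\]
\end{lemma}

Part (a) keeps the selection process stable, and part (b) says that the correction adds little noise. Part (c) is the purpose of the correction: without $\Gamma$, this norm can grow exponentially with the levels.

\subsection{Covariance of the weights}

\begin{theorem}\label{thm:weights}
There is an absolute constant $C_2$ such that, for every node $i$ and every $y\in\mathbb R^n$,
\[
\E[W_i]=1,\qquad \E[W_i^2]\le\frac{C_2}{q_i},\qquad
\Var\Bigl[\sum_jy_jW_j\Bigr]\le C_2\sum_j\frac{y_j^2}{q_j}.
\]
\end{theorem}

For the estimation of sums, the seeds are thus as good as an independent sample with inclusion probabilities $q_i$, up to a constant. This holds even when such a sample would place many points in a typical two-hop neighborhood.

\subsection{Variance of the estimator}

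\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ with the following property. For every graph, every choice of capacities, every $p\in(0,1)$ and all responses, the estimator \eqref{eq:est} under the reweighted 3-net design is unbiased for $\tau$, and
\[
\Var[\hat\tau]\le\frac{C}{n^2}\sum_{i=1}^n\frac{a_i\,\sigma_i^2}{\log(e+1/\omega_i)} .
\]
This holds under independent and under complete randomization of the clusters.
\end{theorem}
\begin{proof}
Put $\psi_i=Y_i(\one)/p+Y_i(\zero)/(1-p)$. Expanding the squares gives $\tau_i^2+p(1-p)\psi_i^2=\sigma_i^2$. Each seed is fully exposed to its own treatment, so
\[
n\hat\tau=\sum_iW_i\tau_i+\sum_iW_i\psi_i(Z_i-p).
\]
Condition on steps 1 and 2 of the design. The second sum then has mean zero. Distinct seeds lie in distinct clusters, so by \eqref{eq:clustercov} its conditional variance is at most $2p(1-p)\sum_iW_i^2\psi_i^2$. Theorem~\ref{thm:weights} and the law of total variance give $\E[\hat\tau]=\tau$ and
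\[
n^2\Var[\hat\tau]\le C_2\sum_i\frac{\tau_i^2+2p(1-p)\psi_i^2}{q_i}\le2C_2\sum_i\frac{\sigma_i^2}{q_i}.
\]
Now apply \eqref{eq:rates}.
\end{proof}

\subsection{Choice of capacities}

The choice $a_i=b_i$ gives \eqref{eq:intro}. For a constant choice $a_i=\ell$ we have $\omega_i\le Q/\ell^3$, where
\[
Q=\max_i\sum_j|B_2(i)\cap B_2(j)|^2 .
\]
This yields a bound that can be compared directly with \eqref{eq:UY} and with \cite{KPDH}.

\begin{corollary}\label{cor:spectral}
For every $\ell\ge\lambda^*$, and in particular for $\ell=\lambda^*$ and $\ell=(\dmax+1)\kappa$, the capacities $a_i=\ell$ give
\[
\Var[\hat\tau]\le\frac{C\,\ell\,\bar\sigma^2}{n\log(e+\ell^3/Q)} .
\]
\end{corollary}

Put $\Delta=\dmax+1$. The next lemma shows that $Q$ can be comparable to $\Delta^6$ only if $G$ contains a dense community on about $\Delta^2$ nodes.

\begin{lemma}\label{lem:sparse}
Let $0<\theta\le1$. If every set of at most $2\Delta^2/\theta$ nodes spans at most $\theta\Delta^3$ edges, then $Q\le(3\theta+1/\Delta)\Delta^6$.
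\end{lemma}
\begin{proof}
Fix $i$, and let $f(v)=|B_1(v)\cap B_2(i)|$. Then $f\le\Delta$ and $\sum_vf(v)\le\Delta b_i\le\Delta^3$. The set $U=\{v:f(v)\ge\theta\Delta\}$ therefore has at most $\Delta^2/\theta$ nodes. Applying the hypothesis to $U\cup B_2(i)$ gives $\sum_{v\in U}f(v)\le\Delta^2+2\theta\Delta^3$. Hence
\[
\sum_vf(v)^2\le\theta\Delta\cdot\Delta^3+\Delta(\Delta^2+2\theta\Delta^3)=(3\theta+1/\Delta)\Delta^4.
\]
Finally $|B_2(i)\cap B_2(j)|\le\sum_{v\in B_1(j)}f(v)$. By Cauchy--Schwarz, $\sum_j|B_2(i)\cap B_2(j)|^2\le\Delta^2\sum_vf(v)^2$.
\end{proof}

\begin{corollary}\label{cor:sparse}
Fix $K>0$ and $0<\beta\le1/2$. Suppose that for all $N$, every set of $N$ nodes of $G$ spans at most $KN^{3/2-\beta}$ edges. Then the capacities $a_i=\Delta^2$ give
\[
\Var[\hat\tau]\le C_{K,\beta}\,\frac{\Delta^2\,\bar\sigma^2}{n\log(e\Delta)} .
\]
In particular, for each fixed $k\ge3$, this rate holds on every graph with no cycle of length $2k$.
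\end{corollary}
\begin{proof}
Take $\theta=\Delta^{-\beta/2}$. Sets of at most $2\Delta^2/\theta$ nodes span at most $3K\Delta^{3-5\beta/4}$ edges. This is at most $\theta\Delta^3$ once $\Delta$ is large in terms of $K$ and $\beta$. Then $Q\le4\Delta^{6-\beta/2}$, and we apply Corollary~\ref{cor:spectral} with $\ell=\Delta^2$. For bounded $\Delta$ it suffices that the logarithm in that corollary is at least $1$.

The last claim follows from the Bondy--Simonovits theorem \cite{BS}: a graph on $N$ nodes with no $2k$-cycle has $O_k(N^{1+1/k})$ edges.
\end{proof}

\xhdr{Other estimands}
The construction of $W$ and the proof of Theorem~\ref{thm:weights} use only that $A$ is a symmetric $0/1$ matrix with unit diagonal, with $B_2(i)$ read as $\{k:A_{ik}=1\}$. They therefore apply, after adding loops, to the exposure-level conflict graph of \cite{KHS} for any contrast of two neighborhood exposures. Pairwise compatible exposures can be realized by a single assignment, so we can observe the outcome $Y_v$ of every seed $v$. With the signs of the contrast, $n^{-1}\sum_v\pm W_vY_v$ is then unbiased and has variance at most $Cn^{-2}\sum_va_vY_v^2/\log(e+1/\omega_v)$. The construction can equally be run on the induced subgraph left by the deletion step of \cite{KHS}.

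\section{The limits of variance reduction}\label{sec:lower}

Let $\mathcal R(G)$ be the minimax mean squared error for the GATE. The infimum is over all designs and all estimators, possibly biased or randomized. The supremum is over responses in $[0,1]$ that obey the model of Section~\ref{sec:prelim}.

The \emph{blow-up} $H[t]$ of a graph $H$ replaces each node by a clique on $t$ nodes and each edge by a complete bipartite graph. It multiplies every $b_i$ by $t$. With the capacities $a_i=b_i$, it leaves the overlap coefficients unchanged.

\begin{theorem}\label{thm:lower}
Take $a_i=b_i$. There are absolute constants $c>0$ and $d_0$, and graphs $H_d$ for all integers $d\ge d_0$, such that $\max_i\omega_i=O(d^{-1/4})$ on $H_d$ and the following holds. Every disjoint union $G$ of graphs $H_d[t]$, where $d$ and $t$ may vary from part to part, satisfies
\[
\mathcal R(G)\ge\frac{c}{n^2}\sum_{i=1}^n\frac{b_i}{\log(e+1/\omega_i)} .
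\]
\end{theorem}

On all these graphs, however heterogeneous their parts, Theorem~\ref{thm:main} with $p=1/2$ is minimax optimal up to an absolute constant. In particular, $1/\log(e+1/\omega)$ cannot be replaced in \eqref{eq:intro} by any function of smaller order as $\omega\to0$.

The proof counts how many outcomes one assignment can reveal in both arms. Lower bounds of this kind appear in \cite[Theorem 3.2]{KHS} and \cite[Theorems 4.3.1 and 4.3.2]{KA}. We need a form that adds over the parts of a graph. Call $H$ \emph{$h$-linked} if any two sets of $h$ nodes are within distance $2$ of each other.

\begin{lemma}\label{lem:bayes}
Let $G$ be the disjoint union of graphs $H^{(s)}[t_s]$, where $H^{(s)}$ has $N_s$ nodes and is $h_s$-linked. Then
\[
\mathcal R(G)\ge\frac1{24n^2}\sum_s\frac{t_s^2N_s^2}{h_s+1}.
\]
\end{lemma}

This lemma also shows that the hypotheses of Corollary~\ref{cor:sparse} are sharp. For each prime power $q$, the polarity graph \cite{ERS} has $q^2+q+1$ nodes, maximum degree $q+1$, diameter $2$, and no $4$-cycle. It is $1$-linked, so disjoint copies of it have $\mathcal R(G)=\Omega(\Delta^2/n)$. In a graph with no $4$-cycle, any $N$ nodes span $O(N^{3/2})$ edges. The conclusion of the corollary is therefore out of reach of every design when $\beta=0$, and when $k=2$.

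\section{Conclusion}\label{sec:conclusion}

A cluster-randomized experiment can match the spectral bound $\lambda^*/n$ on every graph and improve on it wherever two-hop neighborhoods overlap little. The saving at a node is logarithmic in its overlap coefficient, and this dependence cannot be improved in general.

We do not claim that the bound is tight on every individual graph. The result also concerns orders of magnitude: the constants are large and were chosen to keep the proofs short. Finding rates and caps that deliver a gain on networks of practical size remains open, as does variance estimation for \eqref{eq:est}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:correction}}

We begin with a fact from linear algebra.

\begin{lemma}\label{lem:filter}
Let $T$ be a real square matrix with rows $x_i^\top$, and let $\gamma>0$. Define $S_i=\sum_{j\le i}x_jx_j^\top$ and $g(y)=y^2/((y+\gamma)(y+2\gamma))$, and let $M$ have rows $(g(S_i)x_i)^\top$. Then row $i$ of $M$ lies in the span of $x_1,\dots,x_i$, and
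\[
\|T-M\|\le4\sqrt\gamma,\qquad
\sum_kM_{ik}^2\le\frac{\|Tx_i\|^2}{\gamma},\qquad
|M_{ik}|\le\frac{\|Tx_i\|\,\|S_ie_k\|}{4\gamma^{3/2}} .
\]
\end{lemma}
\begin{proof}
Since $g(0)=0$, the vector $g(S_i)x_i$ lies in the range of $S_i$. This is the claim about the span.

Let $J_i=(S_i+\gamma I)^{-1}$, with $J_0=I/\gamma$. The Sherman--Morrison formula gives
\[
J_{i-1}-J_i=(1+x_i^\top J_{i-1}x_i)\,J_ix_ix_i^\top J_i\succeq J_ix_ix_i^\top J_i .
\]
Summing over $i$ shows that the matrix $P_\gamma$ with rows $(\gamma J_ix_i)^\top$ satisfies $P_\gamma^\top P_\gamma\preceq\gamma^2J_0=\gamma I$. The identity
\[
1-g(y)=2\cdot\frac{2\gamma}{y+2\gamma}-\frac{\gamma}{y+\gamma}
\]
gives $T-M=2P_{2\gamma}-P_\gamma$. Thus $\|T-M\|\le(2\sqrt2+1)\sqrt\gamma\le4\sqrt\gamma$.

Next, $\|S_i^{1/2}x_i\|^2=\sum_{j\le i}(x_j^\top x_i)^2\le\|Tx_i\|^2$. The second bound follows because $g(y)^2\le y/\gamma$ for $y\ge0$.

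For the third bound, write $g(y)=y\,\varphi(y)\sqrt y$, where
\[
0\le\varphi(y)=\frac{\sqrt y}{(y+\gamma)(y+2\gamma)}\le\frac1{4\gamma^{3/2}} .
\]
Then $M_{ik}=(S_ie_k)^\top\varphi(S_i)S_i^{1/2}x_i$, and Cauchy--Schwarz applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correction}]
Let $\hat A_{ik}=A_{ik}/\sqrt{a_ia_k}$. This matrix is symmetric and nonnegative, so \eqref{eq:cap} and the Perron--Frobenius theorem give $\|\hat A\|\le1$. Any matrix whose entries are bounded in absolute value by those of $\hat A$ also has norm at most $1$. By \eqref{eq:overlap}, $\|\hat A^2e_i\|^2=r_i/a_i$.

Fix a rectangle $R$ of level $m$, with its matrices $T$ and $M$, and write $\eps=\eps_m$. By the span property in Lemma~\ref{lem:filter}, $M$ is strictly lower triangular and supported on $R$. This gives the first assertion of the lemma.

Since $0\le T\le\hat A$ entrywise and $Tx_i=TT^\top e_i$,
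\begin{equation}\label{eq:dom}
\|Tx_i\|^2\le\frac{r_i}{a_i},\qquad \|S_ie_k\|^2\le\|T^\top Te_k\|^2\le\frac{r_k}{a_k}.
\end{equation}
Recall also that a node $i$ of level $m\ge1$ has $r_i\le\omega_i\le\eps^8$.

\emph{Step 1: rows of $T$.} We claim that for $m\ge1$ and all $i$,
\begin{equation}\label{eq:row}
\|Tx_i\|^2\le\frac{(m+1)^2\eps^4}{a_i}.
\end{equation}
Assume $x_i\ne0$. If $R=R_m^+$, then $i$ has level $m$ and \eqref{eq:dom} suffices. If $R=R_m^-$, then $m_i<m$, and every $k$ with $T_{ik}\ne0$ has level $m$. By \eqref{eq:order} and \eqref{eq:dom},
\[
\|Tx_i\|^2=\sum_kT_{ik}\,(T^\top Te_k)^\top x_i
\le\|x_i\|\sum_k\frac{X_{ik}\,\eps^4}{a_k\sqrt{a_i}}
\le\sqrt{\frac{m+1}{a_i}}\cdot\frac{(m+1)\eps^4}{\sqrt{a_i}} .
\]
This proves \eqref{eq:row}.

\emph{Step 2: paths of length two.} Fix $j$ and let $z_i=X_{ji}/\sqrt{a_i}$, so that $\|z\|^2\le m_j+1$ by \eqref{eq:order}. We claim that for all $m\ge0$,
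\begin{equation}\label{eq:blocka}
\|T^\top z\|\le(m+1)^2\eps .
\end{equation}
If $m_j\ge\max\{m,1\}$, then
\[
\|T^\top z\|^2\le\sum_k\frac1{a_k}\Bigl(\sum_i\frac{A_{ji}A_{ik}}{a_i}\Bigr)^2=r_j\le\eps^8 .
\]
If $m_j=m=0$, then $\|T^\top z\|\le\|z\|\le1$. In the remaining case $m_j<m$, and \eqref{eq:row} and \eqref{eq:order} give
\[
\|T^\top z\|^2=\sum_iz_i\,(Tx_i)^\top z\le\|z\|\,(m+1)\eps^2\sum_i\frac{X_{ji}}{a_i}\le(m+1)^{5/2}\eps^2 .
\]

\emph{Step 3: the correction on $R$.} Let $\hat\Gamma_{ik}=\Gamma_{ik}/\sqrt{a_ia_k}$ on $R$ and $\hat\Gamma_{ik}=0$ elsewhere. Thus $\hat\Gamma=X\circ M-M$, where $\circ$ is the entrywise product. We claim that for all $m\ge0$ and all $j$,
\begin{equation}\label{eq:blockbc}
\sum_{k:(j,k)\in R}\frac{\Gamma_{jk}^2}{a_k}\le(m+1)^2\eps^2,\qquad \|T+\hat\Gamma\|\le5\eps .
\end{equation}
For $m=0$ this holds because $\hat\Gamma=0$ and $\|T\|\le1$. Let $m\ge1$, so that $\gamma=\eps^2$. The sum is at most $a_j\sum_kM_{jk}^2$, and the first bound follows from Lemma~\ref{lem:filter} and \eqref{eq:row}.

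For the second bound, let $(i,k)\in R$ with $X_{ik}=1$. These two nodes are within two hops, and one of them has level $m$. Hence $\sqrt{r_ir_k}\le\min\{\omega_i,\omega_k\}\le\eps^8$. Lemma~\ref{lem:filter} and \eqref{eq:dom} give
\[
|M_{ik}|\le\frac{\sqrt{r_ir_k}}{4\eps^3\sqrt{a_ia_k}}\le\eps\hat A_{ik}.
\]
So $\|X\circ M\|\le\eps$, and $\|T+\hat\Gamma\|\le\|T-M\|+\|X\circ M\|\le5\eps$.

\emph{Step 4: summing over rectangles.} Put $\rho_m=(m+1)e^m/4$. Every row or column index $i$ of a rectangle of level $m$ has $\bar\pi_i\le\rho_m/a_i$. There are at most two rectangles of each level.

The vector $(\sqrt{\bar\pi_k}\,c_{jk})_k$ splits into nonnegative vectors according to the rectangle containing $(i,k)$. The piece from a rectangle of level $m$ is entrywise at most $\rho_m^{3/2}T^\top z$. Splitting the other two quantities by rectangles as well, \eqref{eq:blocka} and \eqref{eq:blockbc} give
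\begin{align*}
\Bigl(\sum_k\bar\pi_kc_{jk}^2\Bigr)^{1/2}&\le2\sum_{m\ge0}\rho_m^{3/2}(m+1)^2\eps_m,\\
\sum_k\bar\pi_k\Gamma_{jk}^2&\le2\sum_{m\ge0}\rho_m(m+1)^2\eps_m^2,\\
\bigl\|\Pi^{1/2}(X+\Gamma)\Pi^{1/2}\bigr\|&\le10\sum_{m\ge0}\rho_m\eps_m .
\end{align*}
All three series converge, since $\eps_m=e^{-8m}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:weights}}

Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. The probability $\pi_k$ is $\mathcal F_{k-1}$-measurable and satisfies $\pi_k\le\bar\pi_k\le1/4$. Moreover
\begin{equation}\label{eq:zeta}
\E[\zeta_k\mid\mathcal F_{k-1}]=0,\qquad
\E[\zeta_k^2\mid\mathcal F_{k-1}]=\frac{\pi_k}{1-\pi_k}\le2\bar\pi_k .
\end{equation}
Put $F=X+\Gamma$ and
\[
u_i^{(t)}=\prod_{k\le t}(1-X_{ik}\zeta_k),\qquad w_i^{(t)}=\prod_{k\le t}(1-F_{ik}\zeta_k).
\]
Both are martingales of mean $1$ that stay constant from time $i-1$ on. Since $1-\zeta_k=(1-\xi_k)/(1-\pi_k)$, the first is nonnegative and its final value is $u_i$. Since $X$ and $\Gamma$ have disjoint supports, the final value of the second is $w_i:=u_iv_i$.

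We need a one-step inequality and a moment bound.

\begin{lemma}\label{lem:step}
Let $\xi\sim\mathrm{Bernoulli}(\pi)$ with $\pi\le1/2$, and let $\zeta=(\xi-\pi)/(1-\pi)$. For all real $\alpha$ and all $\theta\ge0$,
\[
\E\bigl[(1-\alpha\zeta)^2e^{-\theta\zeta}\bigr]\le\exp\bigl(3\pi\alpha^2+6\pi\theta^2\bigr).
\]
\end{lemma}
\begin{proof}
Let $s=\theta/(1-\pi)\le2\theta$ and $y=1-e^{-s}$. Then $e^{-\theta\zeta}=e^{\pi s}(1-y\xi)$, so the expectation equals
\[
e^{\pi s}\Bigl(1+\frac{\pi\alpha^2}{1-\pi}-\pi y(1-\alpha)^2\Bigr).
\]
We have $0\le y\le s$ and $y\ge s-s^2/2$. Hence
\[
y(1-\alpha)^2\ge y-2|\alpha|s\ge s-\tfrac32s^2-\alpha^2 .
\]
By $1+x\le e^x$, the expectation is at most $\exp(3\pi\alpha^2+\frac32\pi s^2)$.
\end{proof}

\begin{lemma}\label{lem:moments}
Every node $j$ satisfies $\E[u_jv_j^2]\le C_3$ and $\E[w_j^2]\le C_3\Lambda_j$, where $C_3=e^{1+99C_1}$.
\end{lemma}
\begin{proof}
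The variable $u_jv_j^2$ is the product over $k$ of the nonnegative factors $(1-X_{jk}\zeta_k)(1-\Gamma_{jk}\zeta_k)^2$. At most one of $X_{jk}$ and $\Gamma_{jk}$ is nonzero. By \eqref{eq:zeta}, factor $k$ therefore has conditional mean at most $1+2\bar\pi_k\Gamma_{jk}^2$. Lemma~\ref{lem:correction}(b) gives $\E[u_jv_j^2]\le e^{2C_1}$.

For the second bound, let $\tilde u_i^{(t)}$ be $u_i^{(t)}$ stopped at the first time $t\ge0$ at which it is at least $\Lambda_i$. Whether or not it stops, $\min\{u_i,\Lambda_i\}\le\tilde u_i^{(n)}$. Define
\[
L_t=\sum_iX_{ji}\,q_i\,\tilde u_i^{(t)} .
\]
Then $L_0\le(m_j+1)/4$ by \eqref{eq:order}, and $\sum_iX_{ji}\pi_i\le L_n$. Since $1/(1-\pi)\le e^{2\pi}$ for $0\le\pi\le1/2$,
\[
0\le u_j\le\prod_i(1-\pi_i)^{-X_{ji}}\le e^{2L_n}.
\]
The increments of $L$ are $L_k-L_{k-1}=-h_k\zeta_k$, where
\[
h_k=\sum_{i:\ \tilde u_i^{(k-1)}<\Lambda_i}X_{ji}\,q_i\,\tilde u_i^{(k-1)}X_{ik}.
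\]
The variable $h_k$ is $\mathcal F_{k-1}$-measurable and lies in $[0,c_{jk}]$. Thus
\[
w_j^2\le v_j^2e^{4L_n}\le e^{m_j+1}\prod_k(1-\Gamma_{jk}\zeta_k)^2e^{-4h_k\zeta_k}.
\]
Each factor is nonnegative. By Lemma~\ref{lem:step}, factor $k$ has conditional mean at most the deterministic number $\exp(3\bar\pi_k\Gamma_{jk}^2+96\bar\pi_kc_{jk}^2)$. Parts (a) and (b) of Lemma~\ref{lem:correction} now give $\E[w_j^2]\le e^{m_j+1+99C_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
If $\pi_i=0$, then $u_i=0$ and so $w_i=0$. Hence $\E[W_i\mid\mathcal F_{i-1}]=w_i$ in all cases, and $\E[W_i]=1$. When $u_i>0$,
\[
\E[W_i^2\mid\mathcal F_{i-1}]=\frac{w_i^2}{q_i\min\{u_i,\Lambda_i\}}\le\frac1{q_i}\Bigl(u_iv_i^2+\frac{w_i^2}{\Lambda_i}\Bigr).
\]
Lemma~\ref{lem:moments} therefore gives $\E[W_i^2]\le2C_3/q_i$.

For the variance, write
\[
\sum_iy_i(W_i-1)=\sum_iy_i(W_i-w_i)+\sum_iy_i(w_i-1).
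\]
The terms of the first sum are martingale differences. Its second moment is thus at most $\sum_iy_i^2\E[W_i^2]\le2C_3\sum_iy_i^2/q_i$.

The second sum is the final value of a mean-zero martingale with increments $-\zeta_k\sum_iy_iF_{ik}w_i^{(k-1)}$. By \eqref{eq:zeta}, its second moment is at most
\begin{align*}
2\sum_k\bar\pi_k\,\E\Bigl[\Bigl(\sum_iy_iF_{ik}w_i^{(k-1)}\Bigr)^2\Bigr]
&\le2\,\E\Bigl[\sum_k\bar\pi_k\Bigl(\sum_iy_iF_{ik}w_i\Bigr)^2\Bigr]\\
&\le2C_1\sum_i\frac{y_i^2\,\E[w_i^2]}{\bar\pi_i}
\le2C_1C_3\sum_i\frac{y_i^2}{q_i}.
\end{align*}
The first inequality is Jensen's, as $w_i^{(k-1)}=\E[w_i\mid\mathcal F_{k-1}]$. The second is Lemma~\ref{lem:correction}(c), applied to the vector $(y_iw_i/\sqrt{\bar\pi_i})_i$. The third uses Lemma~\ref{lem:moments} and $\bar\pi_i=q_i\Lambda_i$. The theorem follows with $C_2=4C_3(1+C_1)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:bayes}}

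\begin{proof}
We bound the Bayes risk under a prior. Independently for each part $s$ and each arm $z\in\{0,1\}$, draw $\vartheta_{s,z}$ uniformly from $[0,1]$. Then draw independent $\mathrm{Bernoulli}(\vartheta_{s,z})$ variables $y_{v,z}$ for the nodes $v$ of $H^{(s)}$. All copies of $v$ have the same one-hop neighborhood. Let them respond with $y_{v,z}$ when this neighborhood is entirely in arm $z$, and with $0$ when it is mixed.

Condition on the assignment and on any auxiliary randomness; these are independent of the prior. The posterior then factorizes over the pairs $(s,z)$. So $n^2$ times the Bayes risk is at least the sum, over these pairs, of the expected posterior variance of $t_s\sum_vy_{v,z}$.

In part $s$, the nodes whose value is revealed in arm $1$ are at distance at least $3$ in $H^{(s)}$ from those revealed in arm $0$. One of the two arms therefore reveals only $k\le\min\{h_s-1,N_s/2\}$ values. After $k$ Bernoulli observations, a uniform parameter has expected posterior variance $1/(6(k+2))$. Given the parameter, the sum of the unrevealed values has mean $(N_s-k)\vartheta_{s,z}$. By the law of total variance, this arm contributes at least
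\[
\frac{t_s^2(N_s-k)^2}{6(k+2)}\ge\frac{t_s^2N_s^2}{24(h_s+1)} .\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $N=d^4$ and $h=\lceil64d^2\log d\rceil$. Join each pair of $N$ nodes independently with probability $\eta=d^{-3}$. We show that each of the following holds with probability tending to $1$ as $d\to\infty$:
\begin{enumerate}
\item[(i)] all degrees lie in $[d/2,\,2d-1]$;
\item[(ii)] every set of $s\le d^{5/2}$ nodes spans at most $4s$ edges;
\item[(iii)] the graph is $h$-linked.
\end{enumerate}
Property (i) follows from the Chernoff bound and a union bound. The probability that (ii) fails is at most
\[
\sum_{1\le s\le d^{5/2}}\Bigl(\frac{eN}{s}\Bigr)^s\Bigl(\frac{es\eta}{8}\Bigr)^{4s}
\le\sum_{1\le s\le d^{5/2}}\bigl(d\,(s\eta)^3\bigr)^s\le\sum_{s\ge1}d^{-s/2}=o(1).
\]
For (iii), it suffices to consider disjoint sets of size $h$. For large $d$ we have $h\eta\le1$, and at least $N/2$ nodes lie outside two such sets. Each of these nodes independently has a neighbor in both sets with probability at least $(h\eta/2)^2$. The probability that none does is at most $\exp(-h^2/(8d^2))\le d^{-8h}$. There are at most $(eN/h)^{2h}\le d^{4h}$ pairs of sets, so (iii) follows.

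For $d\ge d_0$, let $H_d$ be a graph with all three properties. By (i), $b_i\le4d^2$, and $B_2(i)$ spans at least $d^2/8$ edges. By (ii), $b_i\ge d^2/32$. Properties (i) and (ii) also verify the hypothesis of Lemma~\ref{lem:sparse} with $\theta=d^{-1/4}$, once $d_0$ is large. Consequently, with $a_i=b_i$,
\[
\max_i\omega_i\le\max_ir_i\le(32/d^2)^3\,Q=O(d^{-1/4}).
\]

A part $H_d[t]$ has $tN$ nodes, each with $b_i\le4td^2$ and $\omega_i=O(d^{-1/4})$. It therefore contributes $O(t^2Nd^2/\log d)$ to $\sum_ib_i/\log(e+1/\omega_i)$. By (iii), its contribution to the sum in Lemma~\ref{lem:bayes} is $t^2N^2/(h+1)=\Omega(t^2Nd^2/\log d)$. All implied constants are absolute, and summing over the parts proves the theorem.
\end{proof}

\end{document}
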